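# Collusion by Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Pricing algorithms that are unaware of their rivals can still learn high prices. This *naive collusion* is usually traced to identical algorithms moving in lockstep, and it is expected to fade when firms are many and different. We show that it need not fade once costs move together. Each firm forecasts its demand curve by any method, observes its own cost, and in the limit charges the price that is optimal for its forecast. We prove that if the forecasts are smooth and calibrated, then almost surely the market's long-run conduct parameter is at least the correlation between the firms' cost shocks. The bound holds for any number of firms, any smooth discrete-choice demand system and shocks of any size, whether or not learning converges. Differences in cost pass-through only raise conduct. With a fully common shock, conduct is at least that of a monopolist, and under log-concave demand every limit of learning is Pareto optimal for the firms. We also prove almost sure convergence to cartel prices for explicit algorithms. These include a cost-plus rule in every logit market and, when log costs follow a random walk, least-squares versions of epsilon-greedy, UCB and Thompson sampling in constant-elasticity markets.

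## 1 Introduction

Many sellers delegate pricing to software that learns from their own prices and sales. Douglas, Provost and Sundararajan (2026) show that such software can reach collusive outcomes without knowing that it has competitors. The cause is *synchronicity*: a firm that charges high prices when its rival does will overestimate what high prices earn.

The importance of this for competition policy depends on its robustness. Their guarantee of collusion needs two identical, essentially deterministic algorithms and noiseless rewards. They conjecture that synchronicity falls as agents become more numerous and more heterogeneous. They also ask what changes when agents observe a context or fit a demand function across prices.

This paper asks whether naive collusion can survive many firms, different algorithms, independent randomization and noisy sales, all at once. We give each firm a fitted demand curve and one piece of context, its own marginal cost. Firms in a market often buy the same inputs, so their costs move together. A firm that maximizes profit against a smooth curve raises its price when its cost rises. Optimization alone therefore synchronizes prices.

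Our central finding is that accurate forecasting then forces high prices. Let $\theta$ be the conduct parameter, which is $0$ under Nash pricing and $1$ under the monopoly pricing rule. Let $r\ge0$ be the smallest correlation between two firms' cost shocks. If every firm's forecasts are calibrated on its own data, then almost surely, in the long run,

$$\theta\ \ge\ r .$$

This is Proposition 1. It places no restriction on how the forecasts are produced, and the bound involves neither the number of firms nor the size of the shocks. Heterogeneity does not help. If one firm passes costs through half as strongly as its rival, it sees twice the co-movement while the rival sees half, and these factors average to more than one.

Propositions 2 and 3 translate this into statements about output, prices and cartel optimality. Propositions 4 and 5 drop the calibration hypothesis and prove convergence to cartel prices for specific algorithms.

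Section 2 reviews related work and Section 3 gives the setting. Sections 4, 5 and 6 treat calibrated, cost-plus and least-squares algorithms. Section 7 discusses implications and limits. All proofs are in the Appendix.

## 2 Related Work

Calvano et al. (2020) find by simulation that Q-learners who observe past prices sustain high prices in a logit market. Hansen, Misra and Pai (2021) show that identical UCB algorithms can do so without observing each other. Douglas et al. (2026) extend this to all symmetric deterministic bandits in the Prisoner's Dilemma. In the other direction, Nisan and Zerah (2026) prove that learners who avoid dominated actions cannot collude in a logit duopoly.

A second literature studies firms that fit a demand model omitting their rivals. Cooper, Homem-de-Mello and Kleywegt (2015) show that competitive, cooperative and other limits are possible. Baek, Farias and Wu (2026) obtain supracompetitive limits in a symmetric linear market, in a fluid scaling and from certain initial conditions. Wu and Zeevi (2026) obtain competitive limits under sustained exploration.

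The closest work is Light and Wang (2026). Their sellers run price experiments in common batches and fit local linear models. Under a stability condition on demand, prices converge to a conjectural-variations equilibrium determined by the correlation of the experiments. Our Lemma 1 is a nonparametric form of their omitted-variable formula. We go further in three ways. The co-movement here comes from optimal pricing, so it persists when experiments are independent or absent. Our main result covers arbitrary calibrated algorithms, with no stability condition. And it bounds conduct below by the monopoly level when the shock is common, however asymmetric the firms are.

Several ingredients are classical. The distinction between a firm's own demand curve and the curve traced when all prices move together is due to Chamberlin (1933). Baker and Bresnahan (1988) stress that identifying a single firm's demand requires firm-specific cost variation. Foster and Vohra (1997) show that best responses to calibrated forecasts of *rivals' actions* lead to correlated equilibrium. We study calibrated forecasts of *own demand*, using continuous tests as in Kakade and Foster (2008). Our test weight comes from the average-derivative identity of Stoker (1986). The efficiency argument in Lemma 3 is that of Kantian equilibrium (Roemer, 2010) and of Elliott and Golub (2019).

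## 3 Setting

Write $\langle a\rangle_T=\frac1T\sum_{t\le T}a_t$. Let $\mathbb E_{t-1}$ denote expectation given everything that happened before period $t$. We omit time indices where possible.

### 3.1 The Market

There are $n\ge2$ firms, with prices in an interval $I$. Firm $i$ sells
$$q_{i,t}=D_i(p_t)+\nu_{i,t}.$$
Given the past and the current costs and prices, the noise $\nu_{i,t}$ has mean zero and a uniformly bounded fourth moment. Mean demand $D:I^n\to\mathbb R_+^n$ is continuously differentiable, with uniformly bounded values and derivatives. It may vary over time in any way determined by the past. We assume

$$\partial_jD_i=\partial_iD_j\ge0\qquad(i\ne j).\tag{1}$$

Condition (1) holds for every smooth discrete-choice model with quasilinear utility, including logit, nested logit and mixed logit. It does not require the firms to be alike.

Firm $i$'s marginal cost is $c_{i,t}=C_{i,t}(z_{i,t})$. The increasing function $C_{i,t}$ is determined by the past. The vector $z_t$ is independent of the past and Gaussian, with standard marginals and correlations $r_{ij}$. Thus costs may be persistent, non-Gaussian and confined to an arbitrarily short interval. The shock is *common* if all $r_{ij}=1$.

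### 3.2 Naive Learning

Before period $t$, firm $i$ forms a continuously differentiable forecast $f_{i,t}(p)$ of its sales at each own price $p$. It then sees its cost and computes the *target price*
$$p^*_{i,t}=P_{i,t}(z_{i,t}),\qquad P_{i,t}(z)\in\arg\max_p\,\bigl(p-C_{i,t}(z)\bigr)f_{i,t}(p).$$
The firm is naive in that it does not expect today's cost to shift its demand curve. For a monopolist this belief would be correct. Write $m=P-C$ for the margin and $\tau=P'$ for the pass-through of the shock.

**Definition 1 (Smooth forecaster).** A firm is a *smooth forecaster* if its target price is interior and twice continuously differentiable in $z$, with $m>0$ and $\tau>0$, and there is a constant $K$ such that in every period
$$1/m,\quad \tau,\quad 1/\tau,\quad |\tau'|,\quad |f(P)|,\quad |f'(P)|\ \le\ Ke^{K|z|}.$$

For example, let $C(z)=\bar c+\sigma\tanh z$ with any $\sigma>0$. Linear, exponential, logistic and constant-elasticity forecasts all qualify when their parameters stay in a compact set on which the optimum is interior and the margin is positive.

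**Definition 2 (Greedy in the limit).** A firm is *greedy in the limit* if $\langle\min(1,|p_i-p_i^*|)\rangle_T\to0$ almost surely.

This allows any exploration whose frequency or size vanishes.

### 3.3 Measuring Collusion

In the rest of this section and in Section 4, demand, its derivatives and margins are evaluated at target prices. Define *conduct* by
$$\theta_T=\frac1{J_T}\Bigl\langle\sum_i\Bigl(-\partial_iD_i-\frac{D_i}{m_i}\Bigr)\Bigr\rangle_T,\qquad J_T=\Bigl\langle\sum_{i\ne j}\partial_jD_i\Bigr\rangle_T .$$
This is an aggregate form of the usual conduct parameter (Weyl and Fabinger, 2013).

A firm at a best response has $D_i/m_i=-\partial_iD_i$, so Nash pricing gives $\theta=0$. A cartel whose optimal margins are equal, as in logit and symmetric linear markets, gives $\theta=1$. In any market, $\theta\ge1$ says that the sales-weighted harmonic mean margin is at least the margin that the monopoly inverse-elasticity rule assigns to total demand.

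### 3.4 Synchronicity

Define the *synchronicity* of firm $j$ with firm $i$, and two weights, by
$$\xi_{ij}=r_{ij}\frac{\tau_j}{\tau_i},\qquad \psi_i=\frac{z_i}{\tau_i}+\frac{\tau_i'}{\tau_i^2},\qquad \omega_i=\frac1{m_i}+\psi_i .$$
The number $\xi_{ij}$ measures how far $j$'s price moves per unit movement in $i$'s price. The weight $\psi_i$ is minus the logarithmic derivative of the density of $i$'s target price. Weighting sales by $\psi_i$ therefore gives the average slope of the demand curve that appears in $i$'s data.

**Lemma 1.** *For smooth forecasters,*
$$\mathbb E_{t-1}[\psi_iD_i]=\mathbb E_{t-1}\Bigl[\partial_iD_i+\sum_{j\neq i}\xi_{ij}\,\partial_jD_i\Bigr]\qquad\text{and}\qquad \mathbb E_{t-1}\bigl[\omega_if_i(p_i^*)\bigr]=0 .$$

An algorithm can make one $\xi_{ij}$ small. But $\xi_{ij}\xi_{ji}=r_{ij}^2$ whatever the algorithms are, and this drives the next section.

## 4 Calibrated Algorithms

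A calibrated forecaster is right on average, conditional on the forecast it made and the price it chose.

**Definition 3 (Calibration).** Suppose a firm's forecast and cost schedule are indexed by a state $s_t$ in a compact metric space. Every state satisfies Definition 1, and $P,\tau,\tau',m,f(P)$ are jointly continuous in $(s,z)$. The firm is *calibrated* if, for every bounded continuous $\varphi$,
$$\bigl\langle\varphi(s,p^*)\,\bigl(q-f(p^*)\bigr)\bigr\rangle_T\to0\quad\text{almost surely.}$$

We need only one side of one such test.

**Definition 4 (Backtest).** Let $B_{i,T}=\langle\omega_i\,(q_i-f_i(p^*_i))\rangle_T$. Firm $i$ *passes the backtest* if $\limsup_TB_{i,T}\le0$ almost surely.

A firm fails when its own data keep indicating that price increases are more profitable than it forecast. Appendix 8.1 gives a one-line rule that passes against arbitrary rivals.

**Lemma 2.** *A calibrated firm has $B_{i,T}\to0$ almost surely.*

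### 4.1 The conduct bound

**Proposition 1 (Conduct is at least cost correlation).** *Let all firms be smooth forecasters that are greedy in the limit. Almost surely,*
$$J_T\theta_T=\Bigl\langle\sum_{i\ne j}r_{ij}\,\partial_jD_i\Bigl(1+\frac{(\tau_i-\tau_j)^2}{2\tau_i\tau_j}\Bigr)\Bigr\rangle_T-\sum_iB_{i,T}+o(1).\tag{2}$$
*Suppose also that $r_{ij}\ge r\ge0$ for all pairs, and that every firm is calibrated or passes the backtest. Then, almost surely on the event $\liminf J_T>0$,*
$$\liminf_{T\to\infty}\theta_T\ge r .$$

The condition on $J_T$ says only that the products remain substitutes. The firms may use different models, estimators, memories and update times, and their prices may cycle forever. All these differences enter (2) through the backtests and a nonnegative square. The bound is attained at $r=1$ (Appendix 8.1).

### 4.2 Output and prices

The logit market is
$$D_i(p)=\frac{e^{a_i-p_i}}{1+\sum_je^{a_j-p_j}},\tag{3}$$
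with arbitrary qualities $a_i$ and money measured so that the price coefficient is one. Let $Q=\sum_iD_i$.

**Proposition 2.** *Assume the hypotheses on firms and correlations in the second part of Proposition 1, and let $c_{i,t}\ge\underline c_i$ always. The following hold almost surely.*

*(a) In a logit market, let $Q^M$ be the output of a monopolist who owns all products and has costs $\underline c$. Then*
$$\limsup_T\,\langle Q\rangle_T\le\frac{Q^M}{1-(1-r)Q^M}.$$

*(b) Let $D_i=a-bp_i+\frac g{n-1}\sum_{j\ne i}p_j$ with $b>g>0$, and let all $\underline c_i=\underline c$. Then the mean price $\bar p$ across firms satisfies*
$$\liminf_T\,\langle\bar p\rangle_T\ge\underline c+\frac{a-(b-g)\underline c}{2b-(1+r)g}.$$

The bound in (b) is the Nash price at $r=0$ and the monopoly price at $r=1$. In (a), a common shock holds output to at most $Q^M$. For small shocks, $\underline c$ is arbitrarily close to actual costs.

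### 4.3 Limits of learning

**Proposition 3 (Every limit is a cartel optimum).** *Let the shock be common. Let $D$ be fixed over time, with each $D_i$ positive and log-concave and $\partial_jD_i>0$ for $j\ne i$. Let all firms be calibrated and greedy in the limit. Almost surely on the event that their states converge, the limiting prices are Pareto optimal for the firms at every value of the shock.*

An explicit price-fixing agreement without side payments could not then benefit one firm without hurting another. This proposition does not use the symmetry in (1).

## 5 Cost-Plus Algorithms

We now remove the calibration hypothesis and analyze a specific rule. Take any logit market (3) with $I=\mathbb R$. Costs are $c_{i,t}=\bar c_i+\sigma y_t$, where $\sigma>0$ and
$$y_t=\rho y_{t-1}+\sqrt{1-\rho^2}\,z_t,\qquad|\rho|<1,$$
is stationary and driven by a common shock.

After period $t$, firm $i$ computes its mean sales $X_{i,t}=\langle q_i\rangle_t$. It also computes a slope estimate $Y_{i,t}$ from its own data, in one of three standard ways:
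$$\text{(D)}\ \ -\frac{\langle\Delta q_i\,\Delta p_i\rangle_t}{\langle(\Delta p_i)^2\rangle_t},\qquad \text{(IV)}\ \ -\frac{\operatorname{Cov}_t(q_i,c_i)}{\operatorname{Cov}_t(p_i,c_i)},\qquad \text{(L)}\ \ -\frac{\operatorname{Cov}_t(q_i,p_i)}{\operatorname{Var}_t(p_i)}.$$
Here $\Delta$ is the one-period change and the moments are empirical. These are least squares in differences, instrumental variables using cost, and least squares in levels.

The firm then applies the inverse-elasticity rule within bounds $0<\underline m_i<\overline m_i$. Its target margin $m_{i,t+1}$ is the reciprocal of $Y_{i,t}/X_{i,t}$, after that ratio is truncated to $[1/\overline m_i,1/\underline m_i]$. If $X_{i,t}\le0$ or $Y_{i,t}$ is undefined, any margin within the bounds may be used. The posted price is
$$p_{i,t}=c_{i,t}+m_{i,t}+e_{i,t},$$
where the exploration term $e_{i,t}$ is uniformly bounded and otherwise arbitrary. Let $\varepsilon=\max_i\limsup_T\langle e_i^2\rangle_T^{1/2}$. Firms that are greedy in the limit have $\varepsilon=0$.

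Among all vectors of fixed margins, expected joint profit has a unique maximizer. It gives every firm the same *cartel margin* $m^C$, as the proof below shows. We assume that $m^C\in[\underline m_i,\overline m_i]$ for all $i$.

**Proposition 4 (Convergence to the cartel margin).**

*(a) Suppose every firm uses (D), or $\rho=0$ and every firm uses (D) or (IV). If the firms are greedy in the limit, then $m_{i,t}\to m^C$ almost surely for all $i$. More generally, for every $\delta>0$ there is $\varepsilon_0>0$ such that $\limsup_t\max_i|m_{i,t}-m^C|\le\delta$ almost surely on the event $\varepsilon\le\varepsilon_0$.*

*(b) Suppose the firms use any of the three estimators and are greedy in the limit. Almost surely, if all target margins converge, they converge to $m^C$.*

The result holds for every $n$, every $\sigma>0$, all qualities and mean costs, and all initial prices. Entry widens the gap to competition. With identical firms, the Nash margin is at most $n/(n-1)$, whereas $m^C\to\infty$ as $n\to\infty$.

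## 6 Least-Squares Bandits

For least squares in levels, we obtain global convergence when costs vary enough over the long run. This section uses the constant-elasticity market in place of Section 3.1:
$$\log q_{i,t}=a_i-b_ix_{i,t}+\sum_{j\ne i}g_{ij}x_{j,t}+\nu_{i,t},\qquad x_{i,t}=\log p_{i,t}.$$
Here $g_{ij}>0$ and $k_i=b_i-\sum_{j\ne i}g_{ij}>1$. Log costs are $\bar c_i+y_t$ for an arbitrary sequence $y$. The vectors $\nu_t$ are i.i.d. centered Gaussian. Each is independent of the whole cost path, the past and the current prices.

Firm $i$ regresses its log sales on a constant and its own log price, obtaining an elasticity estimate $\hat\beta_{i,t}$. Fix $k_0\in(1,\min_ik_i]$. The target log markup is $\mu(\hat\beta_{i,t-1})$, where
$$\mu(\beta)=\log\frac{\max(\beta,k_0)}{\max(\beta,k_0)-1}.$$
The firm posts a log markup $u_{i,t}\in[0,\mu(k_0)]$ chosen by any behavior policy. Define
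$$\varepsilon=\max_i\limsup_T\bigl\langle(u_{i,t}-\mu(\hat\beta_{i,t-1}))^2\bigr\rangle_T^{1/2},\qquad \bar\sigma=\liminf_T\operatorname{Var}_T(y)^{1/2},$$
$$g=\max_i\sum_{j\neq i}g_{ij},\qquad \sigma_0=\frac{\mu(k_0)}2+\frac{2g}{k_0(k_0-1)}.$$

**Proposition 5.** *Almost surely on the event $\bar\sigma>\sigma_0$,*
$$\limsup_t\max_i|\hat\beta_{i,t}-k_i|\le\frac{2g\,\varepsilon}{\bar\sigma-\sigma_0}.$$
*If $y$ is a random walk with i.i.d. steps of finite positive variance, then $\bar\sigma=\infty$ and $\hat\beta_{i,t}\to k_i$ almost surely, for all behavior policies. The prices $c_ik_i/(k_i-1)$ are Pareto optimal for the firms.*

Each firm's dominant strategy is the lower price $c_ib_i/(b_i-1)$.

When $\bar\sigma>\sigma_0$, the standard error of $\hat\beta_{i,t}$ is $O(t^{-1/2})$. Any rule that prices for an elasticity within $o(\sqrt t)$ standard errors of the estimate therefore has $\varepsilon=0$. This includes UCB and Gaussian Thompson sampling. Decaying epsilon-greedy also has $\varepsilon=0$.

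Under random-walk costs, even epsilon-greedy with any fixed exploration rate learns the cartel price as its target. Persistently random, greedy-in-the-limit and deterministic policies, which behave differently in Douglas et al. (2026), then all learn the same collusive target.

## 7 Discussion

Naive collusion does not require similar algorithms. It is enough that firms respond to a shared cost movement and fit their data well. The data they generate trace out the market's demand curve, and an accurate forecaster learns that curve.

### 7.1 Policy implications

**Accuracy is no safeguard.** Under the assumptions of Proposition 1, competitive conduct with positively correlated costs requires some firm to fail its backtest. A vendor who repairs that failure is following ordinary statistical practice.

**Entry and diversity need not help.** Requiring different software, or adding firms exposed to the same input prices, leaves the bound unchanged. So does forbidding the use of rivals' prices.

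**Model specification matters.** The bound can be escaped if the forecast curve is allowed to shift with the firm's current cost (Appendix 8.1). A monopolist would regard this variable as irrelevant to demand. In an oligopoly it stands in for rivals' prices.

### 7.2 Future work

Three questions remain open here. First, our firms fit a curve across prices, so we do not settle the conjecture of Douglas et al. for context-free bandits with unrelated arms. Second, for least squares in levels with small stationary shocks, Proposition 4(b) identifies the only possible limit but does not prove convergence. Third, all results are asymptotic, and the time needed may be long when shocks are small.

## 8 Appendix

We repeatedly use the martingale strong law: if $a_t$ are martingale differences with $\sup_t\mathbb Ea_t^2<\infty$, then $\langle a\rangle_T\to0$ almost surely. In particular, $\limsup_T\langle\nu_i^2\rangle_T$ is bounded by a constant.

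An *envelope* is a bound of the form $K'e^{K'|z_t|}$. Envelopes are i.i.d. and have all moments. For logit markets, put $\Lambda(v)=e^v/(1+e^v)$ and $A=\log\sum_ie^{a_i-\bar c_i}$.

### 8.1 Additional Examples

**The bound is attained.** Take a logit market with a common shock and $C_i(z)=\bar c_i+\sigma\tanh z$. Let
$$f_i(p)=e^{a_i-\bar c_i-A}\,\Lambda(A-p+\bar c_i).$$
Every firm chooses the same value $x=p_i-\bar c_i$, namely the solution of $x-\sigma\tanh z=1+e^{A-x}$. These forecasters are smooth. Their forecasts equal mean sales at every $z$, so they are calibrated. All margins equal $1/(1-Q)$, which is the monopoly rule, and $\theta_T=1$.

**A rule that always passes the backtest.** Let $I=\mathbb R$ and $C(z)=\bar c+\sigma\tanh z$. Suppose the firm's demand tends to zero as its own price grows, uniformly in time and in rivals' prices. The firm forecasts $f_t(p)=e^{-(p-\bar c)/m_t}$, posts the target price $c_t+m_t$, and updates
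$$m_{t+1}=\max\bigl\{\underline m,\ m_t+\eta\,\omega_t(q_t-f_t(p_t))\bigr\},\qquad \eta>0,\quad m_1\ge\underline m>0 .$$
Summing gives $\eta TB_T\le m_{T+1}$, so it suffices to show $m_T=o(T)$.

The second identity of Lemma 1 involves no rival. By that identity, the untruncated increment has conditional mean $\eta\,\mathbb E_{t-1}[\omega D_i(p_t)]$. This is bounded, and it is below any given $\delta>0$ once $m_t$ exceeds some $L\ge m_1$. The martingale parts of the increments have partial sums $o(T)$, uniformly over times up to $T$. Summing from the last time at which $m_t\le L$ gives $m_{T+1}\le L+\delta T+o(T)$. Since $\delta$ is arbitrary, the firm passes.

**Two hypotheses that cannot be dropped.** Let the shock be common. If forecasts may depend on current cost, each firm can forecast its true demand at the rivals' Nash prices for that shock. These forecasts are exact and give Nash pricing. If instead costs are bounded and forecasts may have sharp kinks, each firm can stay at its kink for every cost. Prices are then constant, and calibration places no restriction on their level above cost.

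### 8.2 Supplemental Proofs

#### Proof of Lemma 1

Condition on the past. Gaussian integration by parts states that
$$\mathbb E[z_iH(z)]=\sum_jr_{ij}\,\mathbb E[\partial_jH(z)]$$
for continuously differentiable $H$ when $H$ and $\nabla H$ have an envelope. It holds for singular correlation matrices too.

Take $H(z)=D_i(P_1(z_1),\dots,P_n(z_n))/\tau_i(z_i)$. Then
$$\mathbb E\Bigl[\frac{z_iD_i}{\tau_i}\Bigr]=\mathbb E\Bigl[\sum_jr_{ij}\frac{\tau_j}{\tau_i}\partial_jD_i-\frac{\tau_i'}{\tau_i^2}D_i\Bigr],$$
which is the first identity.

Taking $H=f_i(P_i)/\tau_i$ gives $\mathbb E[\psi_if_i]=\mathbb E[f_i']$. The first-order condition for the target price is $f_i'=-f_i/m_i$. Hence $\mathbb E[\omega_if_i]=0$. ∎

#### Proof of Lemma 2

For an integer $L$, let $\chi_L:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-L,L]$ and equal to $0$ outside $(-L-1,L+1)$. Given $(s,p)$, truncate $p$ to $[P(s,-L-1),P(s,L+1)]$, and let $Z(s,p)$ be the unique $z$ at which $P(s,z)$ equals the truncated value. By compactness and uniqueness, $Z$ is continuous.

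Thus $\varphi(s,p)=\chi_L(Z)\,\omega(s,Z)$ is bounded and continuous, and $\varphi(s_t,p^*_t)=\chi_L(z_t)\omega_t$. Calibration and Cauchy–Schwarz give
$$\limsup_T|B_T|\le\limsup_T\,\bigl\langle\omega^2\mathbf 1\{|z|>L\}\bigr\rangle_T^{1/2}\,\bigl\langle(q-f(p^*))^2\bigr\rangle_T^{1/2}.$$
The second factor has a finite limit superior. Since $\omega^2$ has an envelope, the strong law bounds the limit superior of the first factor by a quantity that tends to zero as $L\to\infty$. ∎

#### Proof of Proposition 1

Write
$$q_i-f_i(p_i^*)=\nu_i+\bigl[D_i(p)-D_i(p^*)\bigr]+\bigl[D_i(p^*)-f_i(p_i^*)\bigr].$$
The martingale strong law gives $\langle\omega_i\nu_i\rangle_T\to0$. Since $D_i$ is bounded and Lipschitz and all firms are greedy in the limit, $\langle(D_i(p)-D_i(p^*))^2\rangle_T\to0$. Also $\langle\omega_i^2\rangle_T$ is bounded. By Cauchy–Schwarz,
$$B_{i,T}=\bigl\langle\omega_i\,(D_i(p^*)-f_i(p_i^*))\bigr\rangle_T+o(1).\tag{4}$$

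By Lemma 1, the variables
$$\omega_i(D_i-f_i)-\Bigl(\frac{D_i}{m_i}+\partial_iD_i+\sum_{j\ne i}\xi_{ij}\,\partial_jD_i\Bigr)$$
are martingale differences. They have an envelope, so their averages vanish. Summing over $i$,
$$\sum_iB_{i,T}=-J_T\theta_T+\Bigl\langle\sum_{i\ne j}\xi_{ij}\,\partial_jD_i\Bigr\rangle_T+o(1).$$

By (1), we may replace $\xi_{ij}$ in this sum by
$$\frac{\xi_{ij}+\xi_{ji}}2=r_{ij}\Bigl(1+\frac{(\tau_i-\tau_j)^2}{2\tau_i\tau_j}\Bigr).$$
This proves (2).

Under the further hypotheses, the average in (2) is at least $rJ_T$. By Lemma 2 or by assumption, $\limsup_T B_{i,T}\le0$. Hence $J_T\theta_T\ge rJ_T-o(1)$, which gives the bound. Equivalently, and with no condition on $J_T$,
$$\Bigl\langle\sum_i\frac{D_i}{m_i}\Bigr\rangle_T\le\Bigl\langle-\sum_i\partial_iD_i-r\sum_{i\ne j}\partial_jD_i\Bigr\rangle_T+o(1).\tag{5}$$
∎

#### Proof of Proposition 2

Let $\Pi=\sum_im_iD_i$. By Cauchy–Schwarz, $Q^2\le\Pi\sum_iD_i/m_i$ in every period.

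(a) Here $\partial_iD_i=-D_i(1-D_i)$ and $\partial_jD_i=D_iD_j$. The quantity averaged on the right of (5) is
$$Q-rQ^2-(1-r)\sum_iD_i^2\ \le\ Q-rQ^2.$$
Also $\Pi\le\Pi^M$, the monopoly profit at costs $\underline c$. So (5) and Jensen's inequality give
$$(r+1/\Pi^M)\langle Q\rangle_T^2\le\langle Q\rangle_T+o(1).$$
The monopolist's first-order conditions set every margin to $1+\Pi^M$. Hence $\Pi^M=(1+\Pi^M)Q^M$, or $1/\Pi^M=1/Q^M-1$. The claim follows.

(b) The average on the right of (5) is $n(b-rg)$. Since $D_i-Q/n=-(b+\frac g{n-1})(p_i-\bar p)$,
$$\Pi\le\sum_i(p_i-\underline c)D_i\le(\bar p-\underline c)\,Q.$$
Using $Q=n(a-(b-g)\bar p)$, we get
$$\frac1n\sum_i\frac{D_i}{m_i}\ \ge\ \frac{Q}{n(\bar p-\underline c)}=\frac{a-(b-g)\underline c}{\bar p-\underline c}-(b-g).$$
The numerator $a-(b-g)\underline c$ is positive, because $Q\ge0$ and $\bar p>\underline c$. Average over time, use $\langle1/(\bar p-\underline c)\rangle_T\ge1/\langle\bar p-\underline c\rangle_T$, and apply (5). ∎

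#### Proof of Proposition 3

**Lemma 3.** *Let $L_1,\dots,L_n$ be concave and differentiable on a convex subset of $\mathbb R^n$, with $L_i$ strictly concave on every segment along which coordinate $i$ varies. At a point $p$, suppose that $\partial_jL_i>0$ for all $j\ne i$, and that $\nabla L_i\cdot\tau=0$ for all $i$ and some strictly positive vector $\tau$. Then every other point makes some $L_i$ strictly smaller.*

*Proof.* Consider $p+h$ with $h\ne0$. Let $\lambda=\max_jh_j/\tau_j$, attained at $i$. Then
$$\nabla L_i\cdot h=\sum_{j\ne i}\partial_jL_i\,(h_j-\lambda\tau_j).$$
If $h\ne\lambda\tau$, this is negative and concavity gives the claim. If $h=\lambda\tau$, it is zero and $h_i\ne0$, so strict concavity gives the claim. ∎

Let $f_i,P_i,C_i$ correspond to the limiting states. Take $\varphi$ in a countable, uniformly dense set of compactly supported continuous functions of price. Calibration and the argument for (4) give
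$$\bigl\langle\varphi(p_i^*)\,(D_i(p^*)-f_{i,t}(p_i^*))\bigr\rangle_T\to0.$$

As functions of $z$, the summands converge locally uniformly and have an envelope. The empirical distribution of $z_t$ converges to the normal law, and the envelope is uniformly integrable along these distributions. Hence
$$\mathbb E_z\bigl[\varphi(P_i(z))\,\bigl(D_i(P(z))-f_i(P_i(z))\bigr)\bigr]=0 .$$
Since $P_i$ is continuous and strictly increasing, $D_i(P(z))=f_i(P_i(z))$ for all $z$. Differentiating gives $\nabla D_i\cdot\tau=f_i'\tau_i=-D_i\tau_i/m_i$.

Fix $z$, and let $L_i(p)=\log(p_i-C_i(z))+\log D_i(p)$ on the set where all margins are positive. At $P(z)$ we have $\nabla L_i\cdot\tau=0$, so Lemma 3 applies. Outside that set some firm earns no positive profit, and so is also strictly worse off. ∎

#### Proof of Proposition 4

**Lemma 4.** *Let $\zeta_t$ be stationary and ergodic, and let $\Theta\subset\mathbb R^n$ be compact. Suppose $|H(m,\zeta)|\le\Gamma(\zeta)$ and $|H(m,\zeta)-H(m',\zeta)|\le\Gamma(\zeta)|m-m'|$, with $\mathbb E\Gamma<\infty$. Let $\bar H(m)=\mathbb EH(m,\zeta_1)$. Almost surely, every sequence $m_t\in\Theta$ with $\Delta m_t\to0$ satisfies $\langle H(m_t,\zeta_t)-\bar H(m_t)\rangle_T\to0$.*

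*Proof.* We may assume $\bar H=0$. Let $R_{L,t}=\sup_m|\frac1L\sum_{l<L}H(m,\zeta_{t+l})|$. The $L^1$ ergodic theorem, applied on finite nets of $\Theta$, gives $\mathbb ER_{L,1}\to0$ as $L\to\infty$.

For fixed $L$, shifting indices and using $m_{t+l}-m_t\to0$ gives
$$\langle H(m_t,\zeta_t)\rangle_T=\Bigl\langle\frac1L\sum_{l<L}H(m_t,\zeta_{t+l})\Bigr\rangle_T+o(1).$$
The average on the right is at most $\langle R_{L,t}\rangle_T$ in absolute value, and this tends to $\mathbb ER_{L,1}$. Let $L\to\infty$. ∎

**Step 1: the cartel margin.** For a margin vector $m$, put
$$w_i=e^{a_i-\bar c_i-m_i},\qquad W=\sum_iw_i,\qquad v=\log W.$$
Demand at cost level $y$ is $d_i(m,y)=(w_i/W)\Lambda(v-\sigma y)$. Let $G(v)=\mathbb E\Lambda(v-\sigma y)$, and define
$$Q_i(m)=\frac{w_i}WG(v),\qquad S_i(m)=\frac{w_i}WG'(v),\qquad h(v)=\frac{G(v)}{G'(v)}.$$
Then $\mathbb Ed_i=Q_i$, and integration by parts gives $\mathbb E[y\,d_i]=-\sigma S_i$. A convolution of log-concave functions is log-concave (Prékopa, 1973). So $G$ is log-concave and $h$ is nondecreasing.

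With $\kappa_i=w_i/W$, expected joint profit is
$$G(v)\sum_i\kappa_i\,(a_i-\bar c_i-\log\kappa_i-v)\ \le\ G(v)(A-v),$$
by Jensen's inequality, with equality exactly when all margins equal $A-v$. The right side has a unique maximizer, given by $A-v=h(v)$. Thus $m^C$ is the unique solution of $m=h(A-m)$. Since $h(v)\to\infty$ as $v\to\infty$, we also have $m^C\to\infty$ as $A\to\infty$.

We will use the following fact.

(∗) *If each $m_i$ equals $h(v(m))$ truncated to $[\underline m_i,\overline m_i]$, then every $m_i=m^C$.*

Indeed, $h(v)>m^C$ would give all $m_i\ge m^C$, hence $v\le A-m^C$, and hence $h(v)\le m^C$. The case $h(v)<m^C$ is symmetric.

**Step 2: margins move slowly.** Let $\sigma'=\sigma\sqrt{1-\rho^2}$, and work on the event $\varepsilon\le\sigma'/4$. The change in the target price is $\sigma'z_t$ plus a term that is determined by the past and has bounded second moment. By the martingale strong law, its mean square has limit inferior at least $\sigma'^2$. Therefore
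$$\liminf_t\,\langle(\Delta p_i)^2\rangle_t^{1/2}\ge\sigma'-2\varepsilon>0.$$
If $\rho=0$, the same law gives $\operatorname{Cov}_t(m_i,c_i)\to0$, so $\liminf_t\operatorname{Cov}_t(p_i,c_i)\ge\sigma^2-\sigma\varepsilon>0$. Posted margins are bounded, so $D_i(p_t)$ is at least a fixed positive function of $y_t$. Hence $\liminf_tX_{i,t}>0$.

Each empirical average entering $X$ and $Y$ is almost surely bounded. Its summands have bounded second moments, so they are $o(t)$ almost surely. The one-period changes of these averages therefore vanish. The denominators stay away from zero, so $\Delta m_t\to0$.

**Step 3: averaging.** In the statistics, replace $q_{i,t}$ by $d_i(m_t,y_t)+\nu_{i,t}$ and $\Delta p_{i,t}$ by $\sigma\Delta y_t$. By Cauchy–Schwarz and Step 2, the error is $O(\varepsilon)+o(1)$, with a deterministic constant.

The averages of $\nu_{i,t}$, $\nu_{i,t}y_{t-1}$, $\nu_{i,t}y_t$ and $\nu_{i,t}z_{t+1}$ vanish by the martingale strong law, so the noise drops out. We may also replace $m_{t-1}$ by $m_t$. For fixed $m$,
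$$\mathbb E\bigl[(d_i(m,y_t)-d_i(m,y_{t-1}))\,\sigma\Delta y_t\bigr]=-2(1-\rho)\sigma^2S_i(m),\qquad \mathbb E(\sigma\Delta y_t)^2=2(1-\rho)\sigma^2 .$$
For (IV), the corresponding quantities are $-\sigma^2S_i(m)$ and $\sigma^2$. Lemma 4 with $\zeta_t=(y_{t-1},y_t)$ now gives
$$(X_t,Y_t)=V_t+O(\varepsilon)+o(1),\qquad V_t:=\bigl\langle\bigl((Q_i(m))_i,\,(S_i(m))_i\bigr)\bigr\rangle_t.\tag{6}$$

Let $M$ be the map from $(X,Y)$ to target margins, and let $F(V)$ be the vector of all $Q_i$ and $S_i$ at $M(V)$. Choose a compact box $\mathcal K\subset(0,\infty)^{2n}$ containing these vectors for all admissible margins. Both $M$ and $F$ are Lipschitz near $\mathcal K$. For small $\varepsilon$, (6) gives
$$V_{t+1}=V_t+\frac{F(V_t)-V_t+O(\varepsilon)+o(1)}{t+1},\qquad V_t\in\mathcal K.\tag{7}$$

**Step 4: the limiting flow.** Consider $\dot V=F(V)-V$, which leaves $\mathcal K$ forward invariant. Write $V=(X,Y)$ and $m=M(V)$. Along a solution, $X_i/Y_i$ has derivative $(S_i/Y_i)(h(v)-X_i/Y_i)$. So at almost every time, either $\dot m_i=0$ or $\dot m_i=(S_i/Y_i)(h(v)-m_i)$.

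Define
$$\Phi(m)=\sum_iw_i(m_i+1)-\int_0^{v}e^xh(x)\,dx.$$
Then $\partial_i\Phi=w_i(h(v)-m_i)$, and therefore
$$\dot\Phi=\sum_i\frac{w_iY_i}{S_i}\,\dot m_i^2\ge0\quad\text{almost everywhere.}$$
If $\Phi$ is constant along a solution, then so is $m$. In that case $(X_i,Y_i)\to(Q_i(m),S_i(m))$, and (∗) gives $m=m^C\mathbf 1$.

Now take a solution that stays in $\mathcal K$ for all positive and negative times. Its forward and backward limit sets are nonempty and invariant, and $\Phi$ is constant on each. Both constants equal $\Phi(m^C\mathbf 1)$, by the previous paragraph. So $\Phi$ is constant along the whole solution, and $m\equiv m^C\mathbf 1$.

The equation becomes $\dot V=V^C-V$, where $V^C$ lists the $Q_i$ and $S_i$ at $m^C\mathbf 1$. Its only solution bounded for all times is $V\equiv V^C$.

The images of $\mathcal K$ under the flow are nested compact sets. Every point of their intersection lies on a solution that stays in $\mathcal K$ for all times. The images therefore shrink to $\{V^C\}$.

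**Step 5: conclusion.** Given $\delta'>0$, choose $L$ so that the flow carries $\mathcal K$ to within $\delta'$ of $V^C$ at all times from $L$ on. For large $t$, the step sizes in (7) between $t'=\lfloor te^{-L-1}\rfloor$ and $t$ sum to a number in $[L,L+2]$.

Recursion (7) is a perturbed Euler scheme for the flow. By Gronwall's inequality, $V_t$ is within $K_L(\varepsilon+o(1))$ of the solution started at $V_{t'}$, for a deterministic $K_L$. Hence
$$\limsup_t|V_t-V^C|\le\delta'+K_L\varepsilon.$$
Since $M$ is Lipschitz and $M(V^C)=m^C\mathbf 1$, this and (6) prove (a).

For (b), suppose $m_t\to m$ and $\varepsilon=0$. Then $\operatorname{Var}_t(p_i)$ and $\operatorname{Cov}_t(p_i,c_i)$ tend to $\sigma^2$. The computation of Step 3 gives $X_{i,t}\to Q_i(m)$ and $Y_{i,t}\to S_i(m)$ for all three estimators. Apply (∗). ∎

#### Proof of Proposition 5

Write $\operatorname{sd}$ for the empirical standard deviation up to time $T$. Put $H=\mu(k_0)$, and let $L=1/(k_0(k_0-1))$, which is a Lipschitz constant for $\mu$. Since $x_i=\bar c_i+y+u_i$ and $u_i\in[0,H]$,
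$$\operatorname{sd}(x_i)\ge\operatorname{sd}(y)-H/2.\tag{8}$$

Up to a constant, log sales equal $-k_ix_i+\sum_{j\neq i}g_{ij}(u_j-u_i)+\nu_i$. By the least-squares formula and Cauchy–Schwarz,
$$|\hat\beta_{i,T}-k_i|\le\sum_{j\ne i}g_{ij}\frac{\operatorname{sd}(u_j)+\operatorname{sd}(u_i)}{\operatorname{sd}(x_i)}+\frac{|\operatorname{Cov}_T(y,\nu_i)|+|\operatorname{Cov}_T(u_i,\nu_i)|}{\operatorname{Var}_T(x_i)}.\tag{9}$$

We first show that the last term vanishes. The martingale strong law gives $\operatorname{Cov}_T(u_i,\nu_i)\to0$. Conditional on the cost path, $N_T=T\operatorname{Cov}_T(y,\nu_i)$ is a centered Gaussian process, and for $S\le T$,
$$\mathbb E[N_SN_T]=\operatorname{Var}(\nu_i)\cdot S\operatorname{Var}_S(y).$$
It is therefore distributed as a multiple of Brownian motion read at the times $T\operatorname{Var}_T(y)$, which tend to infinity. Hence $\operatorname{Cov}_T(y,\nu_i)/\operatorname{Var}_T(y)\to0$. By (8) and $\bar\sigma>H/2$, the last term of (9) tends to zero.

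Let $\delta=\limsup_T\max_i|\hat\beta_{i,T}-k_i|$, which is finite by (8) and (9). Then
$$\operatorname{sd}(u_i)\le\bigl\langle(u_i-\mu(k_i))^2\bigr\rangle_T^{1/2}\le\varepsilon+L\delta+o(1).$$
Substituting in (9) gives $\delta\le2g(\varepsilon+L\delta)/(\bar\sigma-H/2)$. This rearranges to the stated bound, and it gives $\delta=0$ when $\bar\sigma=\infty$.

Now let $y$ be a random walk with step variance $\sigma^2>0$. For each fixed $l$,
$$\frac1T\sum_{t\le T-l}(y_{t+l}-y_t)^2\le4\operatorname{Var}_T(y).$$
By the ergodic theorem, the left side converges almost surely to a limit of at least $l\sigma^2$. Since $l$ is arbitrary, $\bar\sigma=\infty$.

Finally, log expected profit is, up to a constant,
$$L_i(x)=\log(e^{x_i}-c_i)-b_ix_i+\sum_{j\neq i}g_{ij}x_j.$$
This is concave in $x$ and strictly concave whenever $x_i$ varies. At the prices $p_i=c_ik_i/(k_i-1)$ we have $\nabla L_i\cdot\mathbf 1=p_i/(p_i-c_i)-k_i=0$. Lemma 3 with $\tau=\mathbf 1$ gives Pareto optimality. ∎
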